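# Smoothing and two-grid analysis of Braess–Sarazin relaxation with inner conjugate gradient iterations for elliptic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact mass-based Braess–Sarazin relaxation (IBSR) of He and Liu treats its Schur complement system by $k$ preconditioned conjugate gradient (PCG) steps. This makes the smoother nonlinear, so standard local Fourier analysis (LFA) does not apply. We develop an LFA for the worst-case asymptotic factor of such smoothers, with PCG started from zero, and apply it to the five-point discretization of the unconstrained Poisson control problem. Let $h$ be the mesh size and $\alpha$ the regularization parameter. First, we find the exact limit of the IBSR smoothing factor as $h^4/\alpha\to0$, for every $k$ and every coarsening ratio. To match the exact smoother in this limit, two steps are necessary and sufficient for coarsening by two, and three for every larger ratio. Second, for coarsening by two, three and four, these step numbers preserve the known bounds $1/3$, $17/47$ and $0.542$ whenever $\alpha\ge h^4/27$. Five steps preserve them for all $\alpha$, whereas two steps do not, even for coarsening by two. Third, for the Dirichlet problem on the unit square, the two-grid method with standard coarsening, one sweep and $k\ge2$ has a convergence factor that tends to $1/3$ as $h^4/\alpha\to0$, uniformly in $h$.

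## 1. Introduction

Effective multigrid smoothers for saddle-point problems often contain a linear system that is too expensive to solve exactly. In practice the solve is replaced by a few inner iterations, and their number largely decides the cost of the method. We study this choice for the distributed control problem

$$
\min\ \tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2,\qquad -\Delta y=f+u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,
\tag{1.1}
$$

where $\Omega=(0,1)^2$ and $\alpha>0$.

For (1.1), He and Liu [12] introduced a mass-based version of Braess–Sarazin relaxation (BSR) [2]. They bounded its smoothing factor by $1/3$, $17/47$ and $0.542$ for coarsening by $q=2,3,4$, assuming an exact Schur complement solve. The method they recommend, on the basis of experiments, uses two PCG steps instead. Since the PCG coefficients depend on the current error, this method has no iteration matrix and no Fourier symbol. We ask what its smoothing factor is, and how many PCG steps it needs to match exact BSR.

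Existing analyses of inexact BSR mainly concern linear inner solvers. Zulehner [17] proved a smoothing property in that setting, and He and MacLachlan [13] and He [9, 10] studied inner Jacobi sweeps or multigrid cycles. Fixed polynomial smoothers with aggressive coarsening were analyzed by LFA in [4]. Conjugate gradients as a smoother for positive definite problems were treated by Bank and Douglas [1]. In saddle-point iterations, a nonlinear inner solver is usually described by a bound on its relative error [3, 5]. Such a bound is too weak here. Even in the limit $h^4/\alpha\to0$, it gives $17/41$ for $q=k=2$, while the true value is $1/3$. We know of no earlier exact smoothing or two-grid factor for a block smoother with an inner Krylov iteration.

Our analysis uses the Galerkin orthogonality of the inner error. This gives a quadratic identity with constant coefficients, which can be Fourier transformed both in space and in the iteration index. Replacing a nonlinearity by a quadratic relation is the idea behind the circle criterion and integral quadratic constraints in control theory [15], which Lessard, Recht and Packard [14] applied to optimization algorithms. Our lower bounds come from errors on which PCG produces the same polynomial in every sweep. Related constructions for stand-alone Krylov methods appear in [6, 7, 11].

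All our results concern worst-case asymptotic factors, with the damping of [12] and a zero initial guess for PCG.

- As $h^4/\alpha\to0$, the IBSR smoothing factor tends to the larger of the exact BSR factor and a Chebyshev number (Theorem 3.5). The least $k$ that matches exact BSR in this limit is $2$ for $q=2$ and $3$ for every $q\ge3$ (Corollary 3.6).
- For $q=2,3,4$, these step numbers preserve the bounds of [12] when $\alpha\ge h^4/27$, and five steps preserve them for all $\alpha$ (Theorem 3.8). For $q=k=2$ the factor exceeds $7/16$ when $\alpha/h^4$ is small enough (Theorem 3.9).
- For $q=2$ and $k\ge2$, the factor of the two-grid method with one sweep and Dirichlet conditions tends to $1/3$ as $h^4/\alpha\to0$, uniformly in $h$. This fails for $k=1$ (Theorem 4.1).

Section 2 describes the scheme. Section 3 contains the smoothing analysis and Section 4 the two-grid analysis. Section 5 compares the results with the measurements in [12], and Section 6 concludes. Two matrix inequalities are proved in Appendix A.

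## 2. Optimality system and inexact Braess–Sarazin relaxation

Let $L_h$ be the five-point negative Laplacian. The discrete optimality system for the state and the adjoint is

$$
\begin{bmatrix}L_h&-I/\alpha\\ I&L_h\end{bmatrix}\begin{bmatrix}y_h\\p_h\end{bmatrix}=\begin{bmatrix}f_h\\g_h\end{bmatrix}.
$$

We scale it so that a single parameter remains. Put

$$
\sigma=\frac{h^4}{\alpha},\qquad L=h^2L_h,\qquad Q=\frac1{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix},\qquad S=L+\sigma Q,
$$

where $Q$ is written as a stencil. From now on $e=(y,p)$, where $y$ is $h^2$ times the state error and $p$ is the adjoint error. The scaled residuals are $R_y=Ly-\sigma p$ and $R_p=y+Lp$.

One IBSR sweep [12, Appendix A] with damping parameter $\omega$ has three stages.

1. Apply $k\ge1$ PCG steps, starting from zero, to $Sz=R_p-QR_y$. Call the result $\Delta p$.
2. Set $\Delta y=Q(R_y+\sigma\Delta p)$.
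3. Correct the iterate, so that the new error is $e^+=e-\omega(\Delta y,\Delta p)$.

Exact BSR takes $\Delta p=z$. We call $\xi=z-\Delta p$ the inner error.

The preconditioner $\operatorname{diag}(S)$ is a multiple of the identity. Hence $\Delta p$ is the orthogonal projection of $z$ onto $\operatorname{span}\{Sz,\dots,S^kz\}$ in the inner product $\langle\cdot,\cdot\rangle_S=\langle S\cdot,\cdot\rangle$. Let $\mathcal P_k$ be the set of real polynomials $r$ of degree at most $k$ with $r(0)=1$. For such $r$, the vector $\xi-r(S)z$ lies in this span. Therefore

$$
\|\xi\|_S^2=\langle r(S)z,\xi\rangle_S\qquad\text{for every } r\in\mathcal P_k.
\tag{2.1}
$$

The map $z\mapsto\xi$ is the only nonlinear part of the sweep. The iteration has the form

$$
e_{n+1}=Ee_n+F\xi_n,\qquad z_n=We_n,
\tag{2.2}
$$

where $E,F,W$ are linear, $E$ is the error operator of exact BSR, and $\xi_n$ is the inner error belonging to $z_n$.

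## 3. LFA of inexact Braess–Sarazin relaxation

### 3.1. Local Fourier analysis

For an integer $q\ge2$ we use the closed set of high frequencies

$$
T^{\mathrm H_q}=\{\boldsymbol\theta\in[-\pi,\pi]^2:\ \max(|\theta_1|,|\theta_2|)\ge\pi/q\}.
$$

Consider the real finite linear combinations of the modes $e^{i\boldsymbol\theta\cdot\boldsymbol x/h}$, $\boldsymbol\theta\in T^{\mathrm H_q}$, on the infinite grid, with the mean-square inner product [16]. IBSR preserves this space, although it couples the frequencies through the PCG coefficients.

**Definition 3.1.** The *convergence factor* of an iteration $e_n\mapsto e_{n+1}$ is

$$
\limsup_{n\to\infty}\ \sup_{e_0\ne0}\big(\|e_n\|/\|e_0\|\big)^{1/n}.
$$

The *smoothing factor* $\mu_{\rm IBSR}(k)$ is the convergence factor of IBSR on high-frequency errors.

For exact BSR this definition gives the usual smoothing factor $\mu_{\rm BSR}$, the largest spectral radius of the symbol over $T^{\mathrm H_q}$.

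With $\eta_i=\cos\theta_i$, the symbols of $L$, $Q$ and $S$ are

$$
a=4-2\eta_1-2\eta_2,\qquad m=\tfrac19(2+\eta_1)(2+\eta_2),\qquad s=a+\sigma m.
$$

Put $u=am$, $\phi=\sigma m/s\in[0,1)$, $\lambda=(1-\phi)u+\phi$ and $\delta=1-\omega$. Since $z=p+S^{-1}(I-QL)y$, the operators in (2.2) have the symbols

$$
\widetilde E=\begin{bmatrix}1-\omega\lambda&0\\-\omega(1-u)/s&\delta\end{bmatrix},\qquad
\widetilde F=\omega\begin{bmatrix}\sigma m\\1\end{bmatrix},\qquad
\widetilde W=\begin{bmatrix}(1-u)/s&1\end{bmatrix}.
\tag{3.1}
$$

The following ranges are known for $q=2,3,4$; see [8, 10, 12].

**Lemma 3.2.** *Let $c_q=\cos(\pi/q)$ and $a_q=2-2c_q$. On $T^{\mathrm H_q}$, the range of $a$ is $[a_q,8]$ and the range of $u$ is $[u_q,16/9]$, where $u_2=8/9$ and $u_q=a_q(1-a_q/6)$ for $q\ge3$.*

*Proof.* By symmetry we may take $(\eta_1,\eta_2)\in[-1,c_q]\times[-1,1]$, which gives the range of $a$. The three factors in $u=\frac29(2-\eta_1-\eta_2)(2+\eta_1)(2+\eta_2)$ sum to $6$. Thus $u\le16/9$, with equality at $(0,0)$. Since $u$ is concave in each variable separately, its minimum is at a corner. The corner values are $8/9$, $4/3$, $\frac29(3-c_q)(2+c_q)\ge4/3$ and $a_q(1-a_q/6)$. ∎

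Throughout the paper we set

$$
\omega=\frac{2}{u_q+16/9},\qquad \bar\mu_q=\frac{16-9u_q}{16+9u_q}.
$$

For $q=2,3,4$ these are the damping parameters and bounds of [12]. Both $1$ and $\lambda$ lie in $[u_q,16/9]$, so $|\delta|\le\mu_{\rm BSR}\le\bar\mu_q$. Moreover, $\mu_{\rm BSR}\to\bar\mu_q$ as $\sigma\to0$. PCG is exact on a single mode, and so

$$
\mu_{\rm IBSR}(k)\ge\mu_{\rm BSR}.
\tag{3.2}
$$

### 3.2. Upper and lower bounds for inner conjugate gradients

The role of the symbol is taken over by the transfer function

$$
G(\zeta)=W(\zeta I-E)^{-1}F.
$$

The next theorem holds for any iteration of the form (2.2), and we will also apply it to the two-grid method.

**Theorem 3.3.** *Let $E,F,W$ in (2.2) be bounded operators between real Hilbert spaces, and let $S$ be bounded, self-adjoint and coercive. Let $\rho>0$ be at least the spectral radius of $E$. Suppose that some $r\in\mathcal P_k$ satisfies*

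$$
\operatorname{Re}\langle r(S)G(\zeta)\xi,\xi\rangle_S\le\|\xi\|_S^2
\tag{3.3}
$$

*for all $|\zeta|>\rho$ and all complex $\xi$. Then the convergence factor of (2.2) is at most $\rho$.*

*Proof.* Fix $\rho_1>\rho$. The right side of (3.3) minus the left side is a nonnegative harmonic function of $\zeta$, with value $\|\xi\|_S^2$ at infinity. By Harnack's inequality it is at least $\eta\|\xi\|_S^2$ for $|\zeta|\ge\rho_1$, where $\eta=(\rho_1-\rho)/(\rho_1+\rho)$.

Fix $n_0$. Put $x_n=\rho_1^{-n}\xi_n$ for $0\le n\le n_0$, and $x_n=0$ otherwise. For $n\le n_0$, (2.2) gives

$$
\rho_1^{-n}z_n=\rho_1^{-n}WE^ne_0+\sum_{l\ge1}\rho_1^{-l}WE^{l-1}Fx_{n-l}.
$$

The sum is a convolution with Fourier multiplier $G(\rho_1e^{it})$. Insert this expression into (2.1) and sum over $n\le n_0$. Parseval's identity yields

$$
\sum_n\|x_n\|_S^2\le\sum_n\big\langle\rho_1^{-n}r(S)WE^ne_0,x_n\big\rangle_S+(1-\eta)\sum_n\|x_n\|_S^2.
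$$

Since $\sum_n\rho_1^{-n}\|E^n\|<\infty$, the Cauchy–Schwarz inequality gives $\sum_n\|x_n\|_S^2\le c^2\|e_0\|^2$, with $c$ independent of $n_0$ and $e_0$. Thus $\|\xi_n\|_S\le c\rho_1^n\|e_0\|$ for all $n$. Then (2.2) gives $\|e_n\|\le c'\rho_1^n\|e_0\|$. ∎

The polynomial $r$ is used only in the analysis. It need not be one that PCG produces.

For IBSR, write $\zeta=1-\omega\tau$. Forward substitution in (3.1) shows that $G$ has the scalar symbol

$$
\widetilde G(\zeta,\boldsymbol\theta)=1-\frac{\tau}{\tau-1}\cdot\frac{\tau-u}{\tau-\lambda}.
\tag{3.4}
$$

Condition (3.3) therefore becomes

$$
r(s)\operatorname{Re}\widetilde G(\zeta,\boldsymbol\theta)\le1\qquad\text{for all }|\zeta|>\rho,\ \boldsymbol\theta\in T^{\mathrm H_q}.
\tag{3.5}
$$

We turn to lower bounds. For nodes $0<s_0<\dots<s_k$, let $\ell_j=\prod_{i\ne j}s_i/(s_i-s_j)$. The sign of $\ell_j$ is $(-1)^j$, and $\psi(0)=\sum_j\ell_j\psi(s_j)$ for every polynomial $\psi$ of degree at most $k$.

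**Lemma 3.4.** *Let $\boldsymbol\theta_0,\dots,\boldsymbol\theta_k\in T^{\mathrm H_q}$ have Schur symbols $s_0<\dots<s_k$. Let $\zeta_0,\dots,\zeta_k$ have a common modulus $\rho>\bar\mu_q$, with $\zeta_j$ real whenever $\boldsymbol\theta_j\in\pi\mathbb Z^2$. Suppose that $r_j=1/\widetilde G(\zeta_j,\boldsymbol\theta_j)$ is real with sign $(-1)^j$, and that $\sum_j\ell_jr_j=1$. Then $\mu_{\rm IBSR}(k)\ge\rho$.*

*Proof.* The interpolating polynomial with $r(s_j)=r_j$ belongs to $\mathcal P_k$. Suppose that $z$ has only the frequencies $\pm\boldsymbol\theta_j$, and that its components have squared norms proportional to the positive numbers $\ell_j/(s_jr_j)$. For $1\le i\le k$, the product $\langle r(S)z,S^iz\rangle_S$ is then proportional to $\sum_j\ell_js_j^i=0$. Hence the inner error is $\xi=r(S)z$.

With the symbols evaluated at $\boldsymbol\theta_j$ and with real amplitudes $b_j$, put

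$$
e_n=\sum_j b_jr_j\operatorname{Re}\Big[\zeta_j^n(\zeta_jI-\widetilde E)^{-1}\widetilde F\,e^{i\boldsymbol\theta_j\cdot\boldsymbol x/h}\Big].
$$

Then $We_n=\sum_jb_j\operatorname{Re}[\zeta_j^ne^{i\boldsymbol\theta_j\cdot\boldsymbol x/h}]$. The norm of each component is $\rho^n$ times its initial value. Choose the $b_j$ so that the above proportions hold for $n=0$. They then hold for all $n$, so $\xi_n=r(S)We_n$, and $e_n$ solves (2.2). Finally, $\|We_n\|=\rho^n\|We_0\|\ne0$. ∎

### 3.3. The smoothing factor on fine grids

Let $T_k$ be the Chebyshev polynomial of the first kind. For an interval $[s_-,s_+]\subset(0,\infty)$ put

$$
\ell=\frac{s_++s_-}{s_+-s_-},\qquad C_k(s)=\frac1{T_k(\ell)}\,T_k\Big(\frac{s_++s_--2s}{s_+-s_-}\Big).
$$

Then $C_k\in\mathcal P_k$, and $|C_k|\le1/T_k(\ell)$ on the interval.

**Theorem 3.5.** *For all integers $q\ge2$ and $k\ge1$,*

$$
\lim_{\sigma\to0}\mu_{\rm IBSR}(k)=\max\{\bar\mu_q,\varepsilon_k\},\qquad \varepsilon_k=1\Big/T_k\Big(\frac{8+a_q}{8-a_q}\Big).
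$$

*Proof.* Take $C_k$ for the interval $[a_q,8]$, and let $r=(C_k-\delta)/\omega\in\mathcal P_k$. At $\sigma=0$ we have $\lambda=u$, so

$$
\widetilde G=\frac{\omega}{\zeta-\delta},\qquad 1-r(a)\widetilde G=\frac{\zeta-C_k(a)}{\zeta-\delta}.
\tag{3.6}
$$

Let $|\zeta|\ge\rho>\max\{\bar\mu_q,\varepsilon_k\}$. Then $\zeta$ lies outside the closed disc whose diameter joins $\delta$ and $C_k(a)$, so the last quotient has positive real part. By compactness, with $\zeta=\infty$ included, (3.5) holds for all small $\sigma$. Theorem 3.3 gives the upper bound.

By (3.2), the lower bound needs proof only when $\varepsilon_k>\bar\mu_q$. Choose $\boldsymbol\theta_0,\dots,\boldsymbol\theta_k\in T^{\mathrm H_q}$ at which $a$ runs, in increasing order, through the points where $C_k=(-1)^j\varepsilon_k$. Take $\zeta_j=(-1)^j\rho$ with $\rho$ near $\varepsilon_k$. At $\sigma=0$, the number $r_j=((-1)^j\rho-\delta)/\omega$ has sign $(-1)^j$, and

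$$
\sum_j\ell_jr_j=\frac{\rho/\varepsilon_k-\delta}{\omega}.
$$

This expression increases strictly through $1$ at $\rho=\varepsilon_k$. By continuity, for small $\sigma$ the sum equals $1$ at some $\rho_\sigma$ with $\rho_\sigma\to\varepsilon_k$. Lemma 3.4 completes the proof. ∎

**Corollary 3.6.** *The limit in Theorem 3.5 equals $\bar\mu_q$ if and only if either $q=2$ and $k\ge2$, or $q\ge3$ and $k\ge3$.*

*Proof.* The numbers $\varepsilon_k$ decrease with $k$. For $q=2$ we have $\varepsilon_1=3/5$, $\varepsilon_2=9/41$ and $\bar\mu_2=1/3$.

For $q\ge3$ put $b=a_q/8\le1/8$. The decreasing map $t\mapsto(1-t)/(1+t)$ sends $\varepsilon_2$, $\bar\mu_q$ and $\varepsilon_3$ to

$$
\frac{4b}{(1+b)^2},\qquad b\Big(\frac92-6b\Big),\qquad b\Big(\frac{3+b}{1+3b}\Big)^2.
$$

These are in increasing order, because $(\frac92-6b)(1+2b)>4$ and $(3+b)/(1+3b)\ge25/11$. Hence $\varepsilon_2>\bar\mu_q>\varepsilon_3$. ∎

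In particular, the required number of inner steps stays bounded as $q$ grows.

### 3.4. Explicit ranges of the regularization parameter

For $\sigma>0$ the inner error also enters the state equation. We now bound this effect for $q=2,3,4$, using the following constants.

| $q$ | $u_q$ | $P_-$ | $P_+$ | $\beta_q$ |
|---|---|---|---|---|
| 2 | $8/9$ | $8$ | $8/3$ | $8$ |
| 3 | $5/6$ | $5$ | $16/7$ | $17/3$ |
| 4 | $1-\sqrt2/3$ | $3/\sqrt2-1$ | $16/7$ | $1+7/(3\sqrt2)<2.66$ |

Here $P_-=u_q/(1-u_q)$ and $\beta_q=(16/9-u_q)/(1-u_q)$. In each row $P_+\ge16/7$, and neither of $P_\pm$ exceeds three times the other. We also put

$$
\beta_0=\max_{T^{\mathrm H_q}}\frac sa=1+\frac{\sigma(2+c_q)}{3a_q},\qquad
\beta=\frac{\beta_0\beta_q}{\beta_0+\beta_q-1}\le\min\{\beta_0,\beta_q\}.
$$

**Lemma 3.7.** *Let $q\in\{2,3,4\}$, and let $\ell$ correspond to the range $[s_-,s_+]$ of $s$ on $T^{\mathrm H_q}$. Then $\mu_{\rm IBSR}(k)\le\bar\mu_q$, provided that*

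$$
T_k(\ell)\ge R_q(\beta):=\frac{2P_+P_-\beta+P_+-P_-}{P_++P_-}.
\tag{3.7}
$$

*Proof.* The condition $|\zeta|>\bar\mu_q$ means that $\tau$ lies outside the closed disc with diameter $[u_q,16/9]$. Write (3.4) as $\widetilde G=1-JM$, with $J=\tau/(\tau-1)$ and $M=(\tau-u)/(\tau-\lambda)$.

We first locate $M$. For $u\ne1$, the map $\tau\mapsto(\tau-1)/(\tau-u)$ sends the exterior of the disc to a disc or a right half-plane, symmetric about the real axis. The real boundary points of the image are $(1-u_q)/(u-u_q)$ and $(7/9)/(16/9-u)$, and both are at least $1/\beta_q$. Consequently, for every $u\in[u_q,16/9]$,

$$
\operatorname{Re}\frac1M=1-\phi+\phi\operatorname{Re}\frac{\tau-1}{\tau-u}\ge1-\phi+\frac{\phi}{\beta_q}\ge\frac1\beta,
$$

where we used $1-\phi=a/s\ge1/\beta_0$. Equivalently, $|M-\beta/2|\le\beta/2$.

Next, $J$ lies in the disc with diameter $[-P_-,P_+]$. With $X=\operatorname{Re}J$, this means $|J|^2\le(P_+-P_-)X+P_+P_-$. Therefore

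$$
(2P_+-X)^2-|J|^2\ge(P_+-X)(4P_+-P_--X)\ge0.
$$

Thus $|J|+X\le2P_+$, and symmetrically $|J|-X\le2P_-$. Since $|\operatorname{Re}(JM)-\beta X/2|\le\beta|J|/2$, we obtain

$$
1-P_+\beta\le\operatorname{Re}\widetilde G\le1+P_-\beta.
$$

It follows that (3.5) holds with $\rho=\bar\mu_q$ if

$$
\frac{P_-\beta}{P_-\beta+1}\le1-r(s)\le\frac{P_+\beta}{P_+\beta-1}\qquad\text{on }[s_-,s_+].
$$

Take $r=1-c(1-C_k)$ with $c>0$. A suitable $c$ exists if $(T_k(\ell)+1)/(T_k(\ell)-1)$ is at most the ratio of the upper bound to the lower bound. This condition is (3.7). ∎

**Theorem 3.8.** *The IBSR scheme satisfies the following bounds.*

*(i) For standard coarsening, $\mu_{\rm IBSR}(k)\le1/3$ if $k\ge2$ and $\alpha\ge h^4/27$. If $k\ge5$, the bound holds for all $\alpha>0$.*

*(ii) For coarsening by three, $\mu_{\rm IBSR}(k)\le17/47$ if $k\ge3$ and $\alpha\ge h^4/27$. If $k\ge5$, the bound holds for all $\alpha>0$.*

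*(iii) For coarsening by four, $\mu_{\rm IBSR}(k)\le\frac{7+3\sqrt2}{25-3\sqrt2}\approx0.542$ if $k\ge3$ and $\alpha\ge h^4/27$. If $k\ge4$, the bound holds for all $\alpha>0$.*

By Theorem 3.5, none of the three constants can be lowered. By Corollary 3.6, the step numbers for the range $\alpha\ge h^4/27$ cannot be lowered either.

*Proof.* We verify (3.7), where

$$
R_2(\beta)=4\beta-\tfrac12,\qquad R_3(\beta)=\frac{160\beta-19}{51},\qquad R_4(\beta)\le1.51\beta+0.35.
$$

Put $t=\sigma/9$. The symbol $s$ is bilinear in $(\eta_1,\eta_2)$, so $s_-$ and $s_+$ are among the corner values

$$
8+t,\qquad 4+3t,\qquad a_q+3(2+c_q)t=a_q\beta_0.
\tag{3.8}
$$

The fourth corner value lies between the first two.

(1) Let $t\le2/3$. Then $s$ is nonincreasing in each $\eta_i$, so $s_+=8+t$ and $s_-=a_q\beta_0$. For $q=2$ we have $\beta_0=1+3t$ and $\ell=(10+7t)/(6-5t)\ge\frac53(1+\frac32t)$. Hence

$$
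T_2(\ell)\ge\tfrac{50}9\beta_0-1\ge R_2(\beta_0).
$$

For $q=3,4$, the ratio $b=s_-/s_+$ is at least $a_q/8$ and at least $3a_q\beta_0/26$. We have

$$
T_3(\ell)=1+b\cdot\frac{2(3+b)^2}{(1-b)^3}.
$$

Use the first bound in the fraction and the second in the factor $b$. This gives $T_3(\ell)\ge1+3.3\beta_0$ for $q=3$ and $T_3(\ell)\ge1+1.6\beta_0$ for $q=4$. In both cases $T_3(\ell)\ge R_q(\beta_0)$.

(2) Let $2/3\le t\le3$. The ratio of any two numbers in (3.8) is monotone in $t$. The numbers are $26/3,\,6,\,6$ at $t=2/3$, and $11,\,13,\,20+7c_q$ at $t=3$. For $q=2$ we get $\ell\ge31/9$ and $\beta\le80/17$, so $T_2(\ell)>22>R_2(\beta)$. For $q=3,4$ we get $s_+/s_-\le25/11$, so $T_3(\ell)\ge T_3(18/7)>60>R_q(\beta_q)$.

Cases (1) and (2) cover $\sigma\le27$.

(3) For arbitrary $\sigma$, the ranges of $a$ and $m$ give $s_+/s_-\le\max\{8/a_q,\,3(2+c_q)\}$. Thus $\ell$ is at least $7/5$, $9/7$ and $1.158$ for $q=2,3,4$, respectively. It remains to note that

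$$
T_5(7/5)>38>R_2(8),\qquad T_5(9/7)>20>R_3(17/3),\qquad T_4(1.158)>4.6>R_4(2.66).\qquad∎
$$

Some restriction on $\alpha$ is necessary for two steps. As $\sigma\to\infty$, the two eigenvalues of $\widetilde E$ merge and (3.4) acquires a double pole, which makes the sweep more sensitive to the inner error.

**Theorem 3.9.** *For standard coarsening, $\mu_{\rm IBSR}(2)>7/16$ for all sufficiently large $\sigma$, although $\mu_{\rm BSR}\to1/4$ as $\sigma\to\infty$.*

*Proof.* As $\sigma\to\infty$ we have $\lambda\to1$ uniformly, which gives the second statement.

For the first, we use Lemma 3.4 with the frequencies $(\pi,\pi)$, $(\pi/2,\pi/2)$ and $(\pi/2,0)$. There $u=8/9,\,16/9,\,4/3$ and $9m=1,4,6$, so $(\ell_0,\ell_1,\ell_2)\to(8/5,-1,2/5)$. Let $\rho\in[7/16,1/2]$, and consider first the limit $\lambda=1$.

Take $\zeta_0=\zeta_2=\rho$. Then $\tau\in[2/3,3/4]$, and $r_0,r_2>0$ by (3.4). At the middle frequency, the equation $r_1\widetilde G=1$ reads

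$$
\zeta^2-\Big(\frac12+\frac{r_1}6\Big)\zeta+\frac1{16}-\frac{19}{48}r_1=0.
$$

Choose $r_1<0$ so that the constant term is $\rho^2$. The roots are then nonreal and have modulus $\rho$. Let $\zeta_1$ be one of them. At $\rho=7/16$ and $\rho=1/2$, respectively, the sum $\sum_j\ell_jr_j$ equals

$$
\frac35+\frac{99}{304}+\frac1{20}<1\qquad\text{and}\qquad\frac{24}{35}+\frac9{19}+\frac2{25}>1.
$$

The construction depends continuously on $\rho$ and $1/\sigma$. For large $\sigma$, the sum therefore equals $1$ at some $\rho\in(7/16,1/2)$. ∎

## 4. Two-grid analysis

For a nonlinear smoother, a smoothing analysis leaves out one effect. The coarse-grid correction does not remove the low frequencies completely, and what remains of them changes the PCG coefficients. We show that two steps are nevertheless enough.

Let $h=1/N$ with $N\ge4$ even, and impose Dirichlet conditions on the unit square. One cycle consists of one IBSR sweep with $\omega=3/4$, followed by a coarse-grid correction. As in [12], the correction uses full weighting, bilinear interpolation and the system rediscretized with mesh size $2h$. The coarse system is solved exactly. Let $\varrho_{\rm TG}(k)$ be the convergence factor of this cycle in the sense of Definition 3.1.

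**Theorem 4.1.** *For every $\varepsilon>0$ there is a $\sigma_0>0$, independent of $N$ and $k$, such that $h^4/\alpha\le\sigma_0$ implies*

$$
|\varrho_{\rm TG}(k)-\tfrac13|\le\varepsilon\quad\text{for all }k\ge2,\qquad\qquad \varrho_{\rm TG}(1)\ge\tfrac12\cos(\pi h)-\varepsilon.
$$

We use the standard decomposition into sine modes [16]. A mode with $\theta_1=\pi/2$ or $\theta_2=\pi/2$ is annihilated by the restriction, so the correction leaves it unchanged. The other modes form groups of four harmonics.

For a group with low frequency $\boldsymbol\theta\in(0,\pi/2)^2$, put $x_i=\sin^2(\theta_i/2)$. From now on a subscript $j=0,1,2,3$ refers to the harmonic with

$$
(X_1,X_2)=(x_1,x_2),\quad(1-x_1,x_2),\quad(x_1,1-x_2),\quad(1-x_1,1-x_2).
$$

With suitable signs of the basis functions, the symbols of $L$, $Q$, the two grid transfers and the scaled coarse Laplacian are

$$
a_j=4(X_1+X_2),\quad m_j=\tfrac19(3-2X_1)(3-2X_2),\quad w_j=(1-X_1)(1-X_2),\quad a_c=4\sum_{i=1}^2x_i(1-x_i).
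$$

Replace $y$ by $\hat y=y/\sqrt\sigma$. On $\hat y+ip$, the correction acts as the complex matrix

$$
\mathcal K=I-\Big[w_jw_l\,\frac{a_l+i\sqrt\sigma}{a_c+i\sqrt\sigma}\Big]_{j,l=0}^3.
\tag{4.1}
$$

At $\sigma=0$, after scaling component $j$ by $\sqrt{a_j}$, it becomes $K=I-gg^T$ with $g_j=w_j\sqrt{a_j/a_c}$.

In place of a Chebyshev polynomial we use

$$
C(a)=1-\frac{13}{24}a+\frac{11}{192}a^2.
\tag{4.2}
$$

It satisfies $-37/132\le C\le1$ on $[0,8]$ and $|C|\le1/3$ on $[2,8]$. The next lemma is proved in Appendix A.

**Lemma 4.2.** *Let $(x_1,x_2)\in[0,1/2]^2\setminus\{0\}$, $U=\operatorname{diag}(a_jm_j)$ and $C=\operatorname{diag}(C(a_j))$. Then $0\preceq K\preceq I$, and:*

*(a) the spectral radius of $K(I-\frac34U)$ is at most $1/3$;*

*(b) $\operatorname{Re}\langle(\zeta I-CK)f,(\zeta I-\frac14K)f\rangle\ge0$ for all $|\zeta|=1/3$ and $f\in\mathbb C^4$.*

*Proof of Theorem 4.1.* We begin with the lower bounds. On the mode $(\pi/2,\pi/2)$ the cycle acts as exact BSR. Hence, for every $k$,

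$$
\varrho_{\rm TG}(k)\ge\frac34\lambda-1=\frac13-\frac{7\sigma}{12(9+\sigma)}.
$$

For $k=1$, take the modes $(\pi/2,\pi h)$ and $(\pi/2,\pi-\pi h)$, where $a=4\mp2\cos(\pi h)$. The correction does not act on them. The lower-bound argument of Theorem 3.5 applies to these two sine modes, with $\varepsilon_1$ replaced by $\frac12\cos(\pi h)>\frac13$. It is uniform in $N$, because $\cos(\pi h)$ stays in the compact interval $[\sqrt2/2,1]$.

For the upper bound, fix $\rho>1/3$ and take $r=(4C-1)/3\in\mathcal P_2\subset\mathcal P_k$. The cycle has the form (2.2) with operators $\mathcal KE$, $\mathcal KF$ and $W$. These operators and $S$ are block diagonal, so the hypotheses of Theorem 3.3 can be checked block by block.

For modes with some $\theta_i=\pi/2$, they follow for small $\sigma$ from (3.6), with $C$ in place of $C_k$. Suppose that they fail for a sequence of groups with $\sigma\to0$. After passing to a subsequence, $(x_1,x_2)$ converges. There are two cases.

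(1) *The limit is nonzero.* Use the variables $(\hat y,p)$ and scale harmonic $j$ by $\sqrt{s_j}$, so that the $S$-inner product becomes Euclidean. By (3.1) and (4.1),

$$
\mathcal KE\to\begin{bmatrix}K(I-\frac34U)&0\\0&\frac14K\end{bmatrix},\qquad
\mathcal KF\to\begin{bmatrix}0\\\frac34K\end{bmatrix},\qquad W\to\begin{bmatrix}0&I\end{bmatrix}.
$$

The first limit has spectral radius at most $1/3$ by Lemma 4.2. Uniformly for $|\zeta|\ge\rho$, we then have

$$
I-r(S)G(\zeta)\to(\zeta I-CK)(\zeta I-\tfrac14K)^{-1}.
$$

By Lemma 4.2(b), the Hermitian part of this limit is positive semidefinite on $|\zeta|=1/3$. It equals $I$ at infinity. By the maximum principle and Harnack's inequality, it is uniformly positive definite for $|\zeta|\ge\rho$. The hypotheses therefore hold far along the sequence, a contradiction.

(2) *The limit is zero.* Put $d=a_0+\sqrt\sigma$, so that $d\to0$. We have $w_0=1-O(a_0)$, $w_j=O(a_0)$ for $j\ge1$, and $a_c=a_0(1+O(a_0))$. For $j,l\ge1$, (4.1) gives

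$$
\mathcal K_{00},\ \mathcal K_{j0},\ (\mathcal K-I)_{jl}=O(a_0),\qquad \mathcal K_{0l}=O(a_0/d).
$$

In the variables $(\hat y,p)$, the symbol $\widetilde F$ is bounded. The symbols $\widetilde E$ and $\widetilde W$ are bounded on the high harmonics, and they are $O(1+\sqrt\sigma/s_0)=O(d/s_0)$ on the low one.

Scale as in case (1), except that the low harmonic of $(\hat y,p)$ is now multiplied by $d/\sqrt{s_0}$. This change affects neither $G$ nor the spectrum of $\mathcal KE$. Then $W$ is bounded. The $(0,0)$ blocks of $\mathcal KE$ and $\mathcal KF$ are $O(a_0d/s_0)$, and their $(j,0)$ and $(0,l)$ blocks are $O(a_0/\sqrt{s_0})$. All these blocks tend to zero, since $a_0\le s_0$.

Hence the limit of $\mathcal KE$ vanishes on the low harmonic and equals exact BSR on the three high ones. Its spectral radius is at most $1/3$. Moreover, uniformly for $|\zeta|\ge\rho$, the matrix $I-r(S)G(\zeta)$ tends to the diagonal matrix with entries

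$$
1,\qquad\frac{\zeta-C(4)}{\zeta-1/4},\qquad\frac{\zeta-C(4)}{\zeta-1/4},\qquad\frac{\zeta-C(8)}{\zeta-1/4}.
$$

Their real parts are bounded below by a positive constant, which is again a contradiction.

Thus Theorem 3.3 applies whenever $\sigma$ is below a threshold depending only on $\rho$, and it gives $\varrho_{\rm TG}(k)\le\rho$. ∎

## 5. Comparison with numerical results

We report no new experiments. Table 1 sets the limits of Theorem 3.5 beside the W-cycle factors measured in [12, Table 2]. Those runs used one sweep, $\alpha=10^{-6}$ and $N=256$ or $243$, so that $\sigma<3\cdot10^{-4}$ on the finest grid.

**Table 1.** Limiting worst-case smoothing factors, with the measured factors of [12] in parentheses.

| $q$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | exact BSR |
|---|---|---|---|---|---|
| 2 | 0.600 (0.430) | 0.333 (0.267) | 0.333 (0.265) | 0.333 (0.263) | 0.333 (0.258) |
| 3 | 0.778 (0.624) | 0.434 (0.345) | 0.362 (0.297) | 0.362 (0.285) | 0.362 (0.284) |
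| 4 | 0.864 (0.734) | 0.595 (0.502) | 0.542 (0.479) | 0.542 (0.470) | 0.542 (0.462) |

The measured values are averages over finitely many cycles from a random start. They lie below the worst-case asymptotic values, even for exact BSR. Their dependence on $k$ is consistent with Corollary 3.6: a third step changes almost nothing for $q=2$, and gives a visible gain for $q=3$ and $q=4$.

He and Liu also observed fast convergence for very small $\alpha$. Theorem 3.9 shows that, for two inner steps, this does not carry over to the worst-case smoothing factor as $\sigma\to\infty$.

## 6. Conclusions

Galerkin orthogonality makes smoothers with inner conjugate gradient iterations accessible to Fourier analysis. For mass-based IBSR with $\alpha\ge h^4/27$, the analysis justifies two inner steps for standard coarsening and calls for a third for coarsening by three or four. Five steps preserve the smoothing bounds of exact BSR for every $\alpha$. For standard coarsening, two steps also give the two-grid factor $1/3$ in the limit $h^4/\alpha\to0$.

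Several questions remain open. We do not know the least number of steps that works for all $\alpha$, and the threshold $\sigma_0$ in Theorem 4.1 is not explicit. We have not treated V- or W-cycles, or control constraints. Since Theorem 3.3 uses only the structure (2.2), it can also be applied to other block smoothers with one inner positive definite solve.

## Appendix A. Proof of Lemma 4.2

By continuity we may assume $x_1x_2>0$. Put

$$
x=x_1+x_2,\qquad v_i=x_i(1-x_i),\qquad v=v_1+v_2,\qquad \kappa=4v_1v_2/v,\qquad Z_j=a_j/4.
$$

Then $g_j^2=w_j^2Z_j/v$, $Z_0=x$, $Z_3=2-x$ and $Z_1,Z_2\in[1-x,1+x]$. Further, $w_1\le x_1$, $w_2\le x_2$, $w_3=x_1x_2\le x^2/4$, and

$$
w_0=1-x+w_3,\qquad v=x(1-x)+2w_3,\qquad \kappa v=4w_0w_3,\qquad \kappa\le v\le x(1-x/2)\le\tfrac12.
$$

For $n=0,1,2,3$, the sum of $(1-X)^2X^n$ over $X\in\{x_i,1-x_i\}$ equals $1-2v_i$, $v_i$, $2v_i^2$, $v_i^2$, respectively. Hence

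$$
\sum_jg_j^2=1-\kappa,\qquad\sum_jg_j^2Z_j=2v-\frac\kappa2-\kappa v,\qquad\sum_jg_j^2Z_j^2=v-\frac\kappa2+\kappa v.
\tag{A.1}
$$

In particular, $0\prec K\preceq I$ and $K^{-1}=I+gg^T/\kappa$.

Both parts use the following test. Let $D$ be diagonal with $D_0<0<D_1,D_2,D_3$, and let $\Gamma>0$. Then $D+\Gamma gg^T\succeq0$, provided that

$$
\frac1{|D_0|}\ge\frac1{\Gamma g_0^2}+\frac{\Sigma}{xw_0^2},\qquad\text{where }\ \Sigma=\sum_{j\ge1}\frac{w_j^2Z_j}{D_j}.
\tag{A.2}
$$

Indeed, the Cauchy–Schwarz inequality applied to $g_0f_0=g^Tf-\sum_{j\ge1}g_jf_j$ gives

$$
g_0^2|f_0|^2\le\Big(\frac1\Gamma+\frac\Sigma v\Big)\Big(\Gamma|g^Tf|^2+\sum_{j\ge1}D_j|f_j|^2\Big).
$$

### A.1. Proof of part (a)

The eigenvalues in question are those of $K^{1/2}(I-\frac34U)K^{1/2}$. They are at least $-1/3$, because $U\preceq\frac{16}9I$. They are at most $1/3$ if $D+\Gamma gg^T\succeq0$ with $D=9U-8I$ and $\Gamma=4/\kappa$. We have

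$$
\begin{aligned}
D_0&\ge36x-24x^2-8,\\
D_1&=4Z_1(1+2x_1)(3-2x_2)-8\ge4(1+x_2)(3-2x_2)-8\ge4,\\
D_3&\ge4(2-x)(1+2x)-8=4x(3-2x),
\end{aligned}
$$

and $D_2\ge4$ by symmetry.

Only the case $D_0<0$ needs attention. Then $x<2/7$ and $|D_0|\le8-29x$. In this range,

$$
\Sigma\le\frac{x_1^2+x_2^2}3+\frac{w_3^2}{4x}\le\frac{x^2}3,\qquad \frac1{\Gamma g_0^2}=\frac{w_3}{xw_0}\le\frac{x}{4(1-x)}.
$$

The right side of (A.2) is thus at most $\frac{7x}{12(1-x)^2}\le\frac65x$. Since $x(8-29x)\le16/29$, (A.2) holds.

### A.2. Reduction of part (b) to a rank-one inequality

Put $e=Kf$ and $\nu=g^Tf$. Then $f=e+\nu g$ and $g^Te=\kappa\nu$. The expression in (b) equals

$$
\Big\langle\Big[\tfrac19I+\tfrac14C-\operatorname{Re}\zeta\,\big(\tfrac14I+C\big)\Big]e,e\Big\rangle+\Big[\frac{1+\kappa}9-\frac\kappa4\operatorname{Re}\zeta\Big]|\nu|^2-\operatorname{Re}\big(\bar\zeta\bar\nu\,g^TCe\big).
$$

Bound the last term from below by $-\frac13|\nu||g^TCe|$. The result is affine in $\operatorname{Re}\zeta$, so it suffices to check that it is nonnegative for $\operatorname{Re}\zeta=\pm1/3$.

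For $\operatorname{Re}\zeta=-1/3$, use $\frac13|\nu||g^TCe|\le\frac19|\nu|^2+\frac14\|Ce\|^2$. The claim follows because $\frac14c^2\le\frac7{12}(\frac13+c)$ for $c\in[-37/132,1]$.

For $\operatorname{Re}\zeta=1/3$, we now let $D=4I-12C$, so that

$$
D_j=(11Z_j-4)(2-Z_j).
$$

After multiplication by $144$, the claim is that for every $|\chi|=1$,

$$
\Phi:=\langle De,e\rangle+(16+4\kappa)|\nu|^2-4\operatorname{Re}\big[\bar\chi\bar\nu\,(4\kappa\nu-g^TDe)\big]\ge0.
$$

Define $\Lambda=16-12\kappa-4g^TDg$ and $\Gamma=\Lambda/(2-\kappa)^2$. By (A.1),

$$
\Lambda=48-14\kappa-164v+148\kappa v.
$$

Let $e'=e+2\chi\nu g$, for which $g^Te'=\nu(\kappa+2\chi(1-\kappa))$. Completing the square gives

$$
\Phi=\langle(D+\Gamma gg^T)e',e'\rangle+4\kappa(1-\operatorname{Re}\chi)\big(4+\Gamma(1-\kappa)\big)|\nu|^2.
$$

It therefore remains to prove

$$
\Gamma\ge-4\qquad\text{and}\qquad D+\Gamma gg^T\succeq0.
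\tag{A.3}
$$

### A.3. Proof of (A.3)

If $v\le1/4$, then $\Lambda\ge48-178v>0$. If $v\ge1/4$, we use $\kappa\ge1-1/(4v)$, which follows from $(1-4v_1)(1-4v_2)\ge0$. It gives $\Lambda\ge7/(2v)-3-16v$. Hence $\Gamma>0$ for $v\le3/8$. In all cases $\Lambda\ge-4$, and so $\Gamma\ge-16/9$.

If $v>3/8$, then $x>1/2$ and all $Z_j$ lie in $[1/2,3/2]$. Thus $D\succeq\frac94I$, and (A.3) holds. If $v\le3/8$ and $x\ge4/11$, then $D\succeq0$ and $\Gamma>0$, and (A.3) holds again.

Finally, let $x<4/11$. Then $D_0<0<D_1,D_2,D_3$ and $\Gamma>0$. We verify (A.2) in three steps.

(1) The concave function $26-8/Z-11Z$ equals $D_j/Z_j$ at $Z=Z_j$, and it is at least $5$ on $[7/11,15/11]$. Also $D_3\ge14x$. Therefore

$$
\Sigma\le\frac{x_1^2+x_2^2}5+\frac{w_3^2}{7x}\le\frac{x^2}5.
\tag{A.4}
$$

(2) We have $v(1-\kappa/2)=x(1-x)+2xw_3-2w_3^2\le xw_0^2/(1-x)$. Hence $g_0^2\ge(1-x)(1-\kappa/2)$. Next, since $w_0\ge1-x\ge7/11$ and $v\ge x(1-x)$,

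$$
\begin{aligned}
\Lambda&=48-164x(1-x)-14\kappa+\kappa v\Big(148-\frac{82}{w_0}\Big)\\
&\ge48-164x(1-x)-\kappa(14-66x+148x^2).
\end{aligned}
$$

It follows that

$$
\Lambda-(2-\kappa)(21-52x)\ge6-60x+164x^2+\kappa(7+14x-148x^2).
$$

The right side is affine in $\kappa\in[0,x]$. At $\kappa=0$ it is $6-60x+164x^2$, and at $\kappa=x$ it is at least $6-53x+124x^2$. Both quadratics have negative discriminant, so they are positive. We conclude that

$$
\Gamma g_0^2\ge\frac{(1-x)\Lambda}{2(2-\kappa)}\ge\frac{(1-x)(21-52x)}2.
\tag{A.5}
$$

(3) By (A.4) and (A.5), inequality (A.2) follows from

$$
\frac{1-x}{(4-11x)(2-x)}\ge\frac2{21-52x}+\frac{x}{5(1-x)}.
$$

After the positive denominators are cleared, the difference of the two sides is

$$
25-298x+1217x^2-1733x^3+572x^4=(1-5x)^2(24-60x+22x^2)+(1+2x-5x^2-13x^3)+22x^4.
$$

On $[0,4/11]$ we have $24-60x>0$. The cubic in parentheses is concave there and positive at both endpoints. The difference is therefore positive, which proves (A.3) and the lemma. ∎
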